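# Goal-Reaching Safety Filters: Obstacle-Blind Weighted Projection with a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted safety filter projects the nominal action onto the admissible set in a state-dependent metric that is computed offline, without knowledge of the obstacles. Taking this metric from the Hessian of the action-value function makes each correction nearly optimal, but does not ensure that the task is completed. This paper asks whether any obstacle-blind weight can guarantee arrival at the goal, and answers the question for a velocity-controlled agent among convex obstacles. Let $R$ be the ratio of the workspace radius to the clearance around the goal. We show that (i) one obstacle defeats the Hessian weight, and also every weight whose worst one-step loss is less than $R^2$ times the optimal loss; (ii) in dimension three or higher, an explicit smooth weight reaches the goal from almost every state among any number of convex obstacles with a prescribed minimum spacing; and (iii) in the plane, a weight that handles all scenes of at most $N$ obstacles exists if and only if $R\cos(\pi/N)\le1$, in which case the infimal loss factor is exactly $R^2$. We also prove that the spacing requirement in (ii) cannot be removed.

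## I. INTRODUCTION

Safety filters separate the design of a controller from the enforcement of constraints. The nominal action is applied whenever it is admissible, and is otherwise projected onto an admissible set, often defined by a control barrier function (CBF) [2]. Lin and Xu [1] proposed projecting in a state-dependent metric $W(x)$ taken from the Hessian of the action-value function, and bounded the value lost in one correction. Their weight depends on the task and not on the constraints, so it can be prepared offline and reused in new environments.

A sequence of nearly optimal corrections can nevertheless fail to reach the goal. CBF programs can create stable undesired equilibria [3], and Mestres et al. [4] analyze equilibria and limit cycles for filters with a given state-dependent weight. In reactive navigation, the usual convergence guarantees for Euclidean projections [5], [6] and artificial potentials [7] require sufficiently curved obstacles, which excludes a wall facing the goal.

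Several remedies are known. Kumar et al. [8] remove the curvature condition for ellipsoids by using their centers. Hybrid controllers handle general convex obstacles by switching between modes [9]. Circulation inequalities add a constraint to the program [10], and policy optimization tunes the filtered controller for given obstacles [11]. Each remedy changes the controller or uses additional obstacle information. To our knowledge, it has not been determined whether the weight alone, fixed before the obstacles are placed, can guarantee arrival.

The contributions of this paper are the following:

1. We show that Hessian weights always admit a trap, and that avoiding traps has an unavoidable cost in one-step value (Theorem 1).
2. In every dimension $m\ge3$, we construct one weight that gives almost global convergence in all convex scenes of a given size and spacing, with no curvature condition (Theorem 2).
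3. We determine the exact number of obstacles that a planar weight can handle and its optimal cost (Theorem 3). We also show that the spacing bound is necessary for $m\ge3$ (Theorem 4).

**Paper Organization:** Section II describes the model. Section III gives the single-obstacle obstructions and a criterion for escaping equilibria. Section IV constructs the weights and establishes their limits. Section V works out an example, and Section VI concludes.

## II. BACKGROUND

### A. Action-Value Function

We use the continuous-time counterpart of the setting of [1], with dynamics $\dot x=u$ in $\mathbb R^m$, $m\ge2$, and the goal at the origin. For a reward rate $-q(x)-\frac12u^\top H(x)u$ with $H\succ0$ and value function $V$, the action-value function is the Hamiltonian
$$Q(x,u)=-q(x)-\tfrac12u^\top H(x)u+\nabla V(x)^\top u .$$
The Hessian weight is $-\nabla_u^2Q=H$, and the nominal action satisfies
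$$H\,u_{\rm ref}=\nabla V. \tag{1}$$
Except in Theorem 1(a), we take $q=\frac12\|x\|^2$ and $H=I$. Then $Q=-\frac12\|u+x\|^2$ and $u_{\rm ref}=-x$.

### B. Safety Filter

An *obstacle* is a set $O_i=\{h_i\le0\}$, where $h_i(x)=\operatorname{dist}(x,C_i)-\varrho_i$, the core $C_i$ is nonempty, compact and convex, and the margin $\varrho_i>0$ is arbitrary. The function $h_i$ is convex, and $\nabla h_i$ is a Lipschitz unit vector field on $\{h_i\ge-\varrho_i/2\}$. A *plate* is an obstacle whose core has dimension $m-1$. Its *far face* is the flat side facing away from the goal.

A *scene* is a finite family of pairwise disjoint obstacles. Put $h=\min_ih_i$ and $\mathcal X_{\rm safe}=\{h\ge0\}$, and let $n=\nabla h_i$ for a nearest obstacle. For a gain $\alpha>0$, the admissible set is
$$\mathcal U(x)=\{u: n^\top u\ge-\alpha h(x)\}.$$

### C. Weighted Projection

A *weight* is a locally Lipschitz field $W(x)$ of symmetric positive definite matrices. The filtered action $u_W$ minimizes $\|u-u_{\rm ref}\|_{W(x)}^2$ over $\mathcal U(x)$. Explicitly,
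$$u_W=u_{\rm ref}+\mu g,\qquad \mu=(-n^\top u_{\rm ref}-\alpha h)_+,\qquad g=\frac{W^{-1}n}{n^\top W^{-1}n}. \tag{2}$$

## III. STATE-DEPENDENT WEIGHTS AND ARRIVAL

### A. Motivation: Beyond One-Step Value

We use two assumptions.

- **A1. Bounded Workspace.** All obstacles lie in $\{1\le\|x\|\le R\}$, where $R>1$ is fixed.
- **A2. Spacing and Gain.** Distinct obstacles are at distance at least $\delta\in(0,1]$, and $\alpha\ge1+10R/\delta$.

All scenes below satisfy A1. Every scene has some spacing $\delta$, and we consider only gains satisfying A2.

A weight is *live* on a scene if, for all sufficiently large $\alpha$, almost every safe initial state converges to the goal. For continuous feedback, a topological obstruction prevents convergence from every state [12]. A scene *traps* a weight if, for all sufficiently large $\alpha$, a nonempty open set of safe initial states fails to converge to the goal.

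The best safe action loses value $\mu^2/2$ relative to $u_{\rm ref}$, whereas $u_W$ loses $\mu^2\|g\|^2/2$. We therefore define the *price* of a weight as
$$\Lambda(W)=\max_{1\le\|x\|\le R}\ \max_{\|n\|=1}\|g\|^2=\max_{1\le\|x\|\le R}\frac{(\kappa(x)+1)^2}{4\kappa(x)}, \tag{3}$$
where $\kappa(x)$ is the condition number of $W(x)$. The second equality is the sharp Kantorovich inequality. The Hessian weight has price one.

### B. Safety Guarantee and Descent

Define the *zones* $Z_i=\{h_i\le\delta/10\}$. They are compact and convex, are at least $4\delta/5$ apart, and lie in $\{0.9\le\|x\|\le2R\}$.

**Lemma 1.** *Under A1–A2, the filter intervenes only where $h<R/(\alpha-1)\le\delta/10$. The closed loop is locally Lipschitz, its trajectories are bounded, and both $\{h\ge0\}$ and $\{h>0\}$ are forward invariant. On $\mathcal X_{\rm safe}$,*
$$u_{\rm ref}^\top Wu_W\ge\|u_W\|_W^2. \tag{4}$$

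*Proof.* Since $x-hn$ belongs to an obstacle, $n^\top x\le h+R$. Thus $\mu>0$ implies $(\alpha-1)h<R$. Near such points the nearest obstacle is unique, so (2) is locally Lipschitz. Outside the zones $\dot x=-x$, which gives boundedness, and $\dot h\ge-\alpha h$ gives invariance. Finally, $0\in\mathcal U(x)$, so optimality of $u_W$ yields $(u_W-u_{\rm ref})^\top W(0-u_W)\ge0$. This is (4). ∎

A trajectory that does not converge to the goal therefore stays in $\{\|x\|\ge0.9\}$, and weights need only be specified for $\|x\|\ge1/2$. The proof of (4) applies to any nominal action.

### C. When Does One Obstacle Defeat a Weight

**Theorem 1.**

*(a) Suppose that $H$ and $u_{\rm ref}$ are locally Lipschitz and satisfy (1), that $V\to-\infty$ at infinity, and that $\nabla V\ne0$ away from the goal. Then a single, arbitrarily small plate traps the Hessian weight.*

*(b) For $u_{\rm ref}=-x$, every weight with $\Lambda(W)<R^2$ is trapped by a single plate.*

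*Proof.* (a) Fix $r\in(1,R)$ and let $x_0$ maximize $V$ on $\{\|x\|\ge r\}$. Every maximizer has norm $r$, because $\nabla V\ne0$. Hence $x_0$ is the unique maximizer on the half-space $\{x_0^\top(x-x_0)\ge0\}$. Place a plate so that the safe set coincides with this half-space near $x_0$. By (1) and (4), $V$ is nondecreasing along trajectories. Its strict local maximum $x_0$ is therefore Lyapunov stable.

(b) Write $x=(x_1,x')$ and choose $d>1$, $\ell>0$ with $\Lambda d^2<d^2+\ell^2<R^2$. Take a thin plate with far face $\{x_1=d,\ \|x'\|\le\ell\}$. Consider a cylinder standing on this face, short enough to lie in $\{\|x\|\le R\}$. In the cylinder, $n=e_1$, $\mu\le d$, and $g=(1,g')$ with $\|g'\|^2\le\Lambda-1$. On its side,
$$x'^\top\dot x'\le-\ell^2+d\ell\sqrt{\Lambda-1}<0,$$
and on its top $\dot h<0$. The cylinder is forward invariant. ∎

Part (a) is the familiar local-extremum mechanism of artificial potentials [7]. It suggests seeking weights for which $Wu_{\rm ref}$ is not a multiple of a global gradient.

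### D. Second-Order Analysis Framework

For a smooth weight, define
$$P=W^{-1}-\frac{xx^\top}{x^\top Wx},\qquad \chi_W(x)=\operatorname{tr}\big(P\,D(Wx)\big),$$
where $D(Wx)$ is the Jacobian of $x\mapsto W(x)x$. This quantity does not involve the obstacles. Since $PWx=0$, it is unchanged when $W$ is multiplied by a smooth positive function. The next lemma uses volume expansion, in the spirit of Rantzer [13].

**Lemma 2.** *Assume A1–A2 and $\chi_W<0$ on $\{1\le\|x\|\le R\}$. Then the safe initial states for which $\int_0^\infty\|u_W\|^2dt<\infty$ and $x(t)\not\to0$ form a null set.*

*Proof.* Write $u=u_W$ and $G=W^{-1}$. Along such a trajectory, $u$ is Lipschitz in time and square integrable, so $u\to0$. Thus $x(t)$ approaches the compact set $\mathcal E$ of nonzero safe equilibria. Near $\mathcal E$ the filter is active, and
$$u=G(\lambda n-Wx),\qquad n^\top u=-\alpha h,\qquad\lambda=\mu/(n^\top Gn)>0.$$
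In particular, $h=0$ and $Wx=\lambda n$ on $\mathcal E$.

*Divergence near $\mathcal E$.* The Hessian $\nabla^2h$ exists almost everywhere there, and is bounded and positive semidefinite. Differentiating the two identities gives
$$Du=G\big(n\nabla\lambda^\top+\lambda\nabla^2h-D(Wx)\big)+O(\|u\|),\qquad n^\top Du=-\alpha n^\top+O(\|u\|).$$
The matrix $P_n=(I-gn^\top)G$ is symmetric positive semidefinite, satisfies $P_nn=0$, and equals $P$ on $\mathcal E$. Splitting the trace with $I=(I-gn^\top)+gn^\top$, we obtain
$$\operatorname{div}u=\lambda\operatorname{tr}(P_n\nabla^2h)-\operatorname{tr}\big(P_nD(Wx)\big)-\alpha+O(\|u\|).$$
The first term is nonnegative. Hence, for some $c>0$, we have $\operatorname{div}u\ge c-\alpha$ almost everywhere in a neighborhood $\mathcal N$ of $\mathcal E$ on which the filter is active.

*Volume comparison.* Let $\varphi_t$ be the flow, and let $S$ consist of the states with $h>0$ whose forward orbits stay in $\mathcal N$. Liouville's formula, which is valid for Lipschitz fields, gives
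$$\operatorname{vol}\varphi_t(S)\ge e^{(c-\alpha)t}\operatorname{vol}S.$$
But $\dot h=-\alpha h$ in $\mathcal N$, so $\varphi_t(S)\subset\{0<h\le e^{-\alpha t}\}$. This set has volume $O(e^{-\alpha t})$, so $S$ is null.

The states in the lemma lie in $\{h=0\}\cup\bigcup_{j\in\mathbb N}\varphi_j^{-1}(S)$. This set is null because each $\varphi_j$ is locally bi-Lipschitz. ∎

## IV. CONSTRUCTION OF WEIGHTING MATRICES

### A. A Family of Circulating Weights

Write $x=\rho y$ with $\|y\|=1$, and put $\vartheta=\arg(x_1+ix_2)$. Let $\nabla_S$ and $\Delta_S$ be the gradient and Laplacian on the unit sphere. Given smooth functions $f,\psi,a,\nu$ with $\psi'>0$ and $\nu>0$, set
$$F=f(y)+\psi(\rho),\qquad\omega=\nabla F+a(F)\nabla\vartheta,\qquad W=\omega\omega^\top+\frac{\nu(x)}{\rho^2}(I-yy^\top). \tag{5}$$
We require $a(F)$ to vanish near the points where $x_1=x_2=0$. Since $\omega^\top x=\rho\psi'>0$, the matrix $W$ is positive definite and $Wx=\rho\psi'\omega$.

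**Lemma 3.** *Let $\eta=\nabla_Sf+a(F)\nabla_S\vartheta$. Then $\chi_W$ is a positive multiple of*
$$\Delta_Sf-aa'\|\nabla_S\vartheta\|^2+(m-1)\rho\psi'+\frac{(\rho^2\psi')'}{(\rho\psi')^2}\|\eta\|^2. \tag{6}$$

*Proof.* Let $t_1,\dots,t_{m-1}$ be an orthonormal basis of $y^\perp$, and put
$$v_j=\rho t_j+c_jx,\qquad c_j=-\eta^\top t_j/(\rho\psi').$$
Then $\omega^\top v_j=0$, $v_j^\top Wx=0$, and $v_i^\top Wv_j=\nu\delta_{ij}$. Hence $P=\nu^{-1}\sum_jv_jv_j^\top$, and $\chi_W$ is a positive multiple of $\sum_jv_j^\top D\omega\,v_j$. Since $\nabla F^\top v_j=-a\nabla\vartheta^\top v_j$,
$$v_j^\top D\omega\,v_j=v_j^\top(\nabla^2F+a\nabla^2\vartheta)v_j-aa'(\nabla_S\vartheta^\top t_j)^2.$$

A function $\phi$ homogeneous of degree zero satisfies $\nabla^2\phi\,x=-\nabla\phi$, so
$$\sum_jv_j^\top\nabla^2\phi\,v_j=\Delta_S\phi-2\sum_jc_j\nabla_S\phi^\top t_j.$$
Apply this to $f$ and to the harmonic function $\vartheta$. Together they contribute $\Delta_Sf+2\rho\psi'\sum_jc_j^2$. The radial function $\psi$ contributes $(m-1)\rho\psi'+\rho^2\psi''\sum_jc_j^2$. Adding the terms gives (6). ∎

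### B. A Live Weight in Dimension Three and Higher

Let $m\ge3$. Fix a smooth nonincreasing function $a\ge0$ that is positive exactly on $(-\infty,1/32)$. Let $W_0$ be the weight (5) with $\nu=1$ and
$$f(y)=\Big(y_3-\frac12\Big)^2+\frac12\sum_{j\ge4}y_j^2,\qquad\psi(\rho)=-\varepsilon e^{1/\rho},\qquad0<\varepsilon\le\frac{e^{-2}}{32}.$$
For $\rho\ge1/2$,
$$F\le\tfrac1{32}\ \Longrightarrow\ f\le\tfrac1{16}\ \Longrightarrow\ y_3\ge\tfrac14\ \text{ and }\ y_1^2+y_2^2\ge\tfrac14. \tag{7}$$
Thus $W_0$ is smooth.

**Lemma 4.** *For some $\varepsilon=\varepsilon(m)$, we have $\chi_{W_0}<0$ on $\{\rho\ge1/2\}$. The condition number of $W_0$ is then at most $C_m\rho^2$.*

*Proof.* With $\tau=\varepsilon e^{1/\rho}\in[\varepsilon,e^2\varepsilon]$, expression (6) becomes
$$\Delta_Sf-aa'\|\nabla_S\vartheta\|^2+(m-1)\tau/\rho-\|\eta\|^2/\tau.$$
The first three terms are bounded uniformly in $\varepsilon$ and $\rho$.

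Critical points of $f$ on the sphere satisfy $(0,0,2y_3-1,y_4,\dots,y_m)=\lambda y$. They are the circle $\{f=0\}$ and the poles $\pm e_3$. At $e_3$ and $-e_3$, $\Delta_Sf$ equals $-2$ and $-2m$, respectively. On fixed small neighborhoods of the poles we therefore have $\Delta_Sf\le-1$ and $a(F)=0$, so (6) is negative for small $\varepsilon$.

Since $\nabla_Sf\perp\nabla_S\vartheta$, $\|\nabla_S\vartheta\|\ge1$ and $F\le f$,
$$\|\eta\|^2\ge\|\nabla_Sf\|^2+a(f)^2.$$
Outside those neighborhoods the right side has a positive minimum independent of $\varepsilon$. There the term $-\|\eta\|^2/\tau$ dominates for small $\varepsilon$.

Finally, $\rho^2W_0$ has bounded norm and determinant $(\tau/\rho)^2$. This gives the condition number bound. ∎

We now flatten $W_0$ by a linear map. With $\beta=\delta/(40R)$, define
$$A=\operatorname{diag}(1,\beta^2,\beta,\beta^2,\dots,\beta^2),\qquad W(x)=A^{-1}W_0(A^{-1}x)A^{-1}. \tag{8}$$
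The map $A$ turns the circle of directions $\{f=0\}$ into a thin loop that runs along nearly half a great circle and back. A blocked agent sweeps to and fro along this arc, and the sign of $x_2$ records the direction of the sweep. Alternating sweeps are a classical device in online navigation [14]. Here they are produced by a static metric.

**Theorem 2.** *Let $m\ge3$. For the weight (8), and for every scene and gain satisfying A1–A2, almost every safe initial state converges to the goal. Moreover, $\Lambda(W)\le C_m'R^{10}\delta^{-8}$.*

*Proof.* Put $\xi=A^{-1}x$, so that $\|x\|\le\|\xi\|\le\beta^{-2}\|x\|$. Lemma 4 gives $\kappa(x)\le C_m\beta^{-8}\|x\|^2$, which proves the price bound. Under (8), $P$ becomes $AP_0A$ and $D(Wx)$ becomes $A^{-1}D(W_0\xi)A^{-1}$. Hence $\chi_W(x)=\chi_{W_0}(\xi)<0$.

By Lemma 2, it suffices to prove $\int\|u_W\|^2dt<\infty$ for every trajectory that does not converge to the goal. Fix such a trajectory, and evaluate $F$ and $\vartheta$ at $\xi$. By (4) and boundedness, there is $c>0$ with
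$$\dot F+a(F)\dot\vartheta\le-c\|u_W\|^2. \tag{9}$$

*Entering the lane.* Call $\mathcal L=\{F<1/32\}$ the lane. If the trajectory never enters $\mathcal L$, then $a(F)=0$, and integrating (9) finishes the proof. Inside $\mathcal L$, (7) shows that $\dot\vartheta$ is bounded, so $\dot F\le C(1/32-F)$. By Gronwall's inequality, a trajectory that enters $\mathcal L$ stays there. We assume this from now on.

*Reduction to planar convex sets.* Let $x_\perp$ collect all coordinates other than $x_1$ and $x_3$. By (7), each point of $\mathcal L\cap Z_i$ satisfies
$$x_3\ge\beta\|\xi\|/4\ge\beta/8,\qquad\|x_\perp\|\le\beta^2\|\xi\|\le4\beta x_3\le\delta/5.$$
Let $K_i$ be the image of $Z_i\cap\{x_3\ge\beta/8,\ \|x_\perp\|\le\delta/5\}$ under the perspective map
$$x\mapsto(x_1/x_3,\ 1/x_3).$$
The sets $K_i$ are compact and convex. They are pairwise disjoint, since two of these points with the same image are at most $2\delta/5$ apart.

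Between zones the agent moves radially inward, so its image moves vertically upward. A passage from $Z_i$ to a different zone $Z_j$ therefore implies that $K_j$ lies above $K_i$ on some vertical line.

*Finitely many passages.* The relation "above" is acyclic for disjoint compact convex sets in the plane [15]. We recall the argument. A separating line shows that two sets have the same order on every vertical line meeting both, so there is no cycle of length two. In a shortest cycle, take the set whose horizontal projection has the smallest right endpoint. The vertical line at that endpoint also meets its two neighbors in the cycle. Deleting the set gives a shorter cycle, a contradiction.

Consequently, after some time the trajectory meets only one zone, say $Z_i$.

*One zone cannot sustain the sweep.* If $x\in\mathcal L\cap Z_i$ has $\vartheta\in\{0,\pi\}$, then (7) gives $|x_1|\ge\|\xi\|/2$. Thus
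$$\|x-x_1e_1\|\le\beta\|\xi\|\le4\beta R\le0.1.$$
If both values of $\vartheta$ occurred, convexity would give a point of $Z_i$ with norm at most $0.1$. This is impossible, so some $\vartheta_*\in\{0,\pi\}$ is not attained on $\mathcal L\cap Z_i$.

If the remaining trajectory attained $\vartheta_*$, it would continue radially with that angle, never meet $Z_i$ again, and converge to the goal. Hence it avoids $\vartheta_*$, and $\vartheta$ has a bounded continuous branch along it. The function
$$E=\vartheta+\int_0^F\frac{ds}{a(s)}$$
is then bounded below, because $F\ge-1/32$. By (9), $\dot E\le-c\|u_W\|^2/a(-1/32)$. Integration completes the proof. ∎

### C. The Exact Threshold in the Plane

In the plane there is no spare coordinate in which to record the direction of a sweep. The next theorem shows that this restriction is decisive.

**Theorem 3.** *Let $m=2$ and $N\ge1$.*

*(a) If $R\cos(\pi/N)\le1$, there are weights that are live on every scene with at most $N$ obstacles. The infimum of their prices is $R^2$.*

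*(b) If $R\cos(\pi/N)>1$, there is $\delta=\delta(R,N)>0$ such that every weight is trapped by a scene with at most $N$ obstacles and spacing at least $\delta$.*

*Proof.* (a) Fix $k>1$, and let $b(\rho)$ be smooth and positive with $b^2=k^2\rho^2-k$ for $\rho\ge1$. In the radial–angular orthonormal frame, set
$$W=\begin{bmatrix}1&b\\ b&1+2b^2\end{bmatrix}. \tag{10}$$
Up to a positive factor, this is (5) with $f=0$, $a=1$, $\rho\psi'=1/b$ and $\nu=1+b^{-2}$. For $\rho\ge1$, expression (6) equals
$$(1+b^2-\rho bb')/b=(1-k)/b<0.$$

By separation from the unit disc, each obstacle lies in a circular segment $\{e^\top x\ge1,\ \|x\|\le R\}$ with $\|e\|=1$. Having a positive margin, it contains neither corner of this segment. It therefore subtends an angle smaller than $2\arccos(1/R)\le2\pi/N$.

For large $\alpha$, Lemma 1 now gives an open sector in which the filter is inactive. No trajectory can cross this sector, so a continuous branch of $\vartheta$ is bounded. Along a trajectory that does not converge to the goal, (4) gives
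$$\tfrac{d}{dt}\big(\vartheta+\psi(\rho)\big)\le-c\|u_W\|^2. \tag{11}$$
Lemma 2 proves liveness.

The ratio in (3) equals $(\operatorname{tr}W)^2/(4\det W)=1+b^2<k^2\rho^2$. Letting $k\downarrow1$ and using Theorem 1(b) identifies the infimum.

(b) Assume that no single obstacle traps $W$. Call a direction $t$ *descending* at $x$ if $t^\top W(x)x<0$. On the far face of a plate with unit tangent $t$, formula (2) gives
$$u_W=-\frac{t^\top Wx}{t^\top Wt}\,t. \tag{12}$$

*Descent persists along segments.* Let $[p,q]$ lie in $\{1<\|x\|<R\}$, on a line that misses the goal. Suppose that $q-p$ is descending at $p$.

If $(q-p)^\top W(q)q>0$, take a plate whose far face contains $[p,q]$ in its relative interior. By (12), the flow points into $[p,q]$ at both ends. A thin rectangle over $[p,q]$ is then invariant, contrary to our assumption. If $(q-p)^\top W(q)q=0$, a small displacement of $p$ produces the previous case. Hence $q-p$ is descending at $q$.

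*A descending polygon.* Since $R\cos(\pi/N)>1$, there is a regular $N$-gon centered at the goal whose boundary lies in $\{1<\|x\|<R\}$. At a vertex $v$, the descending direction $-v$ is a positive combination of the two edge directions leaving $v$. At least one of them is therefore descending, and it remains so along its edge. At the next vertex the backward direction is not descending, so the forward direction must be.

Thus the whole polygon is descending in one orientation. By reflection we may take it to be counterclockwise. Denote the vertices by $v_i$ and the unit edge directions by $t_i$.

*A pinwheel.* For small $\ell$ and $0<\sigma\ll\ell$, the segments
$$S_i=[\,v_i+\sigma t_i,\ v_{i+1}+\ell t_i\,]$$
are pairwise disjoint. The ray through $p_{i+1}=v_{i+1}+2\sigma t_{i+1}$ meets the overhanging part of $S_i$ at an interior point $q_i$ beyond $p_{i+1}$. Take thin plates with far faces $S_i$. Their spacing depends only on $R$ and $N$.

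The segments $[p_i,q_i]$ and the radial *gates* $[q_i,p_{i+1}]$ form a simple closed curve around the goal. A trajectory with $h>0$ can enter this curve only by crossing a gate clockwise.

For large $\alpha$, the filter can be active on a gate only near its two ends. Near $q_i$, the gate is on the goal side of a plate, so $n^\top x<0$ and the filter is inactive. At $p_{i+1}$, (12) shows that $g$ has a positive counterclockwise component, and this persists nearby. The nominal action is radial. Hence $\dot\vartheta\ge0$ near every safe point of each gate, and no trajectory with $h>0$ enters the curve. ∎

In particular, when $R>2$, a planar weight can handle two obstacles but no weight can handle three.

### D. Why the Spacing Must Be Prescribed

**Theorem 4.** *Let $m\ge3$ and $R>1$. Every weight is trapped by some scene.*

*Proof.* Assume that no single obstacle traps $W$. We find a closed descending curve and build a staircase along it.

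*A descending loop.* Write $p\prec q$ if a polygonal path in $\{1<\|x\|<R\}$ leads from $p$ to $q$, with each edge descending at all its points. This relation is open and transitive. Inward radial segments are descending. By (4), so are sufficiently fine polygons inscribed in nonconstant closed-loop arcs.

Fix $1<r_1<r_2<R$, and let $p=r_2y$ lie on the sphere $\Sigma=\{\|x\|=r_2\}$. Take a thin plate with far face $\{y^\top x=r_1,\ \|x\|\le r_2\}$. All states $x$ near $\frac12(r_1+r_2)y$ satisfy $p\prec x$. Since the plate is not a trap, one of them reaches the goal for some gain. Its trajectory must leave the cap $\{y^\top x>r_1,\ \|x\|<r_2\}$ through $\Sigma$. Thus $p\prec q$ for some $q\in\Sigma$.

The open sets $\{p:p\prec q\}$, $q\in\Sigma$, cover $\Sigma$. A finite subcover gives finitely many points, each preceding one of them, and hence a cycle. This is the compactness argument used for closed timelike curves in [16].

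Since $m\ge3$, perturbing the vertices and rounding the corners gives an embedded closed descending curve $\gamma$. Parametrize it so that
$$\gamma'^\top W(\gamma)\gamma=-\|\gamma\|_{W(\gamma)}.$$

*Local coordinates.* Divide the period into steps of length $\zeta$, and put $p_k=\gamma(k\zeta)$. All obstacles will have margin $\zeta^2$, and we take $\alpha\ge\zeta^{-2}$. Below, $o(1)$ refers to $\zeta\to0$ and is uniform in $k$ and $\alpha$. Near $p_k$ use the coordinates
$$X=T_k(x-p_k)/\zeta,\qquad T_k^\top T_k=W(p_k),\qquad T_kp_k=\|p_k\|_{W(p_k)}e_m.$$
Call $X_m$ the height. After constant rescalings of time and of the weight, the nominal velocity is $-e_m+o(1)$ and the weight is $I+o(1)$ on bounded sets. The filter acts only within distance $O(\zeta)$ of a core.

The point $p_{k+1}$ has coordinates $(w,-1+o(1))$, where $|w_j|\le B$ for a constant $B$. For bounded $l$, the heights in charts $k+l$ and $k$ differ by $l+o(1)$ on bounded sets.

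*One ramp.* Put $M=B+4$. For $j<m$ and $|t|\le M-1$, consider the plate with core
$$\{X_m=\text{const}-\sigma X_j,\quad -M\le X_j\le t,\quad |X_i|\le M\ \ (i\ne j,m)\}.$$
Given a horizontal slab, choose the constant and the fixed slope $\sigma>0$ so that this hyperplane lies strictly inside the slab for $|X_j|\le M$.

Suppose that a trajectory enters the top of the slab with $X_j\le t$ and all horizontal coordinates at most $M-1$ in absolute value. We claim that it leaves the bottom with $X_j=t+o(1)$, while its other horizontal coordinates change by $o(1)$.

Away from the upper and side edges, the unit constraint normal $\hat n$ in these coordinates lies in the $(j,m)$-plane and satisfies $\hat n_j\ge\sigma\hat n_m$. When the filter is active,
$$\dot X=-e_m+\lambda\hat n+o(1),\qquad0\le\lambda\le\hat n_m+o(1).$$
If $\hat n_m\le0$, then $\lambda=o(1)$. Otherwise $\hat n_j>0$ and $\hat n_m^2\le1/(1+\sigma^2)$. In every case, active or not,
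$$\dot X_m\le-\frac{\sigma^2}{1+\sigma^2}+o(1),\qquad\dot X_j\ge-o(1),\qquad\dot X_i=o(1)\quad(i\ne j,m).$$
The trajectory therefore crosses the slab in bounded time and stays away from the upper and side edges. It passes through the hyperplane without touching the plate, hence at a point with $X_j>t$. Beyond $X_j=t+O(\zeta)$ the filter is inactive and $\dot X_j=o(1)$. This proves the claim.

*The staircase.* In chart $k$, place $2(m-1)$ ramps in successive slabs between heights $-1/3$ and $-2/3$. For each $j<m$, one ramp moves $X_j$ to $B+2$, and a mirrored ramp then moves it to $w_j$. Any trajectory starting at height zero with horizontal coordinates in $[-1,1]$ reaches height zero of chart $k+1$ within $o(1)$ of that chart's origin.

The groups of ramps do not interfere. Each group, and the trajectory segment it guides, lies within $O(\zeta)$ of $p_k$ in the original coordinates. Since $\gamma$ is embedded, groups whose cyclic indices differ by more than a fixed constant are separated. The remaining groups are separated by their heights.

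For small $\zeta$ we obtain a scene in which every trajectory starting near $p_0$ follows the loop forever. ∎

**Discussion.** The weight (8) depends only on $m$ and $R/\delta$. Online, the filter evaluates (2) using the distance and normal to the nearest obstacle, and it leaves every admissible nominal action unchanged. Theorems 3 and 4 show that neither the dimension hypothesis nor the dependence on $\delta$ can be dropped from Theorem 2. For $m\ge3$ we have not determined the optimal price. It lies between $R^2$ and $C_m'R^{10}\delta^{-8}$.

## V. WORKED EXAMPLE

Consider a planar wall whose far face consists of the points $x=(d,s)$ with $|s|\le\ell$ and $d>1$. Under the Hessian weight $W=I$, formula (12) gives $\dot s=-s$. Every correction is exactly optimal for $Q$, yet the agent converges to $(d,0)$.

Under the weight (10),
$$\dot s=-\frac{s+bd}{e_2^\top We_2},\qquad b^2=k^2(d^2+s^2)-k>s^2.$$
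Thus $\dot s<0$ along the whole face, and the agent slides off its end, whatever the length of the wall.

Now let $R>2$, and place the same weight in the three-plate pinwheel of Theorem 3(b). By Lemma 2 and (11), almost every trapped trajectory has $\vartheta\to-\infty$. The agent circles the goal forever, for all large gains.

This conflicts with Proposition 4.5 in the arXiv version of [4], which asserts that bounded planar trajectories converge to equilibria for large gains. The proof there chooses the gain threshold after fixing a cycle, whereas the circulating trajectories here change with the gain.

## VI. CONCLUSION

We determined when a projection weight chosen without knowledge of the obstacles can guarantee arrival in convex scenes. The Hessian weight cannot, and any weight that can must accept a worst-case one-step loss factor of at least $R^2$. In the plane, $N$ obstacles can be handled exactly when $R\cos(\pi/N)\le1$. In higher dimensions, one explicit weight handles any number of obstacles once their minimum spacing is prescribed, and no weight handles all spacings.

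The positive results concern velocity control with a radial nominal action. The optimal price for $m\ge3$, robustness to errors in a learned weight, and extensions to underactuated systems are not settled here.
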